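# When Nonconvex ADMM Converges to a Row-Sparse ah-Symmetric Reflexive Generalized Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa, Lee and Xu proposed two nonconvex ADMM algorithms that seek a generalized inverse with at most $\gamma\ge r$ nonzero rows, for a matrix with rank $r$ and $n$ columns. They asked why the algorithms converge in practice. We show that both iterations can fail on an open set of matrices. With a damped multiplier step, however, both converge for every matrix with columns in general position, every budget and every starting point. The first converges linearly, and our bound on its step is asymptotically best possible. The second, with a large penalty, converges to a local minimizer.

We then consider rotation-invariant random matrices with bounded condition number, with $r$ and $\gamma$ proportional to $n$. Suppose that $n/r>2$ and $\gamma/r\ge 5/3$, or that $n/r\ge100$ and $\gamma/r>1$. With high probability, the first algorithm then converges as published, at a rate independent of the dimension, and its limit has asymptotically the least 2,1-norm allowed by the budget.

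## 1. Introduction

The M-P (Moore-Penrose) pseudoinverse $A^\dagger$ solves all least-squares problems with coefficient matrix $A$ at once. It is determined by four equations.

**Theorem 1** (see [14]). *For $A\in\mathbb R^{m\times n}$, the only $H\in\mathbb R^{n\times m}$ with*
$$\text{(P1) } AHA=A,\quad \text{(P2) } HAH=H,\quad \text{(P3) } (AH)^\top=AH,\quad \text{(P4) } (HA)^\top=HA$$
*is $A^\dagger$.*

A matrix satisfying P1 is a *generalized inverse*. It is *reflexive* under P2 and *ah-symmetric* under P3. Properties P1 and P3 already make $Hb$ a least-squares solution for every $b$. When $r:=\operatorname{rank}(A)<n$, this leaves room to ask for an $H$ with few nonzero rows, so that all fitted models use the same few features. We also want a small norm, for numerical stability.

Let $A=UDV^\top$ be a compact SVD, and let $B:=D^{-1}$. The ah-symmetric reflexive generalized inverses are the matrices $XU^\top$ with $V^\top X=B$ (see [15]), and $XU^\top$ has the same row norms as $X$. For a budget $r\le\gamma<n$, put
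$$\mathcal L:=\{X\in\mathbb R^{n\times r}:V^\top X=B\},\qquad \mathcal M:=\{X\in\mathbb R^{n\times r}:\|X\|_{2,0}\le\gamma\}.$$
We are interested in finding a point of $\mathcal L\cap\mathcal M$, and in the nonconvex problem
$$\min\{\|X\|_{2,1}:X\in\mathcal L\cap\mathcal M\}.\tag{1}$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The $i$-th row of $X$ is $X_{i\cdot}$, the number of nonzero rows is $\|X\|_{2,0}$, and $\|X\|_{2,1}:=\sum_i\|X_{i\cdot}\|$. The rows of $V$ are $v_i^\top$. We let
$$P:=VV^\top,\qquad Q:=I-P,\qquad M_S:=\sum_{i\in S}v_iv_i^\top,\qquad \sigma_k^2:=\min_{|S|=k}\lambda_{\min}(M_S).$$
Thus $\sigma_k>0$ means that any $k$ columns of $A$ have rank $r$. We say that $A$ is in *general position* if $\sigma_r>0$. Almost every rank-$r$ matrix has this property.

**Literature.** In [21], a determinant-based local search produces a solution with exactly $r$ nonzero rows. In [15], row sparsity is induced by minimizing the 2,1-norm.

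In [16], two algorithms were introduced for intermediate budgets: ADMM$_{2,0}$ for the feasibility problem, and ADMM$_{2,1/0}$ for (1). Both are cases of the following scheme.

> **Algorithm 1.** *Input:* $E^0,\Lambda^0$, a threshold $\lambda\ge0$, and a step $\mu>0$. For $t=1,2,\dots$:
> 1. $X^t:=VB+Q(E^{t-1}-\Lambda^{t-1})$ and $Y^t:=X^t+\Lambda^{t-1}$.
> 2. Let $S^t$ index the $\gamma$ rows of $Y^t$ of largest norm, with ties broken arbitrarily.
> 3. $E^t_{i\cdot}:=(1-\lambda/\|Y^t_{i\cdot}\|)_+\,Y^t_{i\cdot}$ if $i\in S^t$ and $Y^t_{i\cdot}\ne0$, and $E^t_{i\cdot}:=0$ otherwise.
> 4. $\Lambda^t:=\Lambda^{t-1}+\mu(X^t-E^t)$.

ADMM$_{2,0}$ has $\lambda=0$ and uses the *standard start* $E^0=VB$, $\Lambda^0=0$. ADMM$_{2,1/0}$ has $\lambda=1/\rho$, where $\rho$ is the penalty parameter. Both were published with $\mu=1$. We say that the algorithm *converges* if $\Lambda^t$ has a limit and $X^t,E^t$ have a common limit, which then lies in $\mathcal L\cap\mathcal M$. The authors of [16] observed convergence on all their instances and asked for a theoretical explanation. The recent paper [6], which analyzes a local search for (1), still lists both algorithms as heuristics without a guarantee.

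The standard global convergence theorems for nonconvex ADMM and Douglas–Rachford splitting need a smooth block [12, 17, 20]. Here both blocks contain an indicator function. For sparse affine feasibility and for unions of convex sets, local convergence is proved in [8, 4].

Small multiplier steps were used for convex problems in [9], and for smooth nonconvex objectives in [22]. We borrow that device, together with quadratic dissipation inequalities in the style of [11] and the finite-length argument of [1].

Our contribution has three parts.

- With $\mu=1$, both iterations can fail on an open set of matrices, whenever $2\le r\le\gamma\le n/2$.
- For matrices in general position, damping gives convergence from every starting point (with large $\rho$, for ADMM$_{2,1/0}$). For ADMM$_{2,0}$, we find the asymptotically sharp bound on $\mu$, and we give a step rule with no parameters.
- For well-conditioned rotation-invariant matrices, in the ranges stated in the abstract, the published ADMM$_{2,0}$ converges with high probability. It also solves (1) up to a factor $1+o(1)$, although it never evaluates the objective.

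**Organization.** In §2, we treat deterministic matrices. In §3, we treat random matrices. In §4, we state what remains open. Appendix A contains the example that establishes sharpness of the step bound.

## 2. Reaching row sparsity with a damped ADMM

We begin by showing that some modification is necessary.

**Proposition 2.** *Let $2\le r\le\gamma\le n/2$ and $m\ge r$. There is a nonempty open subset of the $m\times n$ matrices of rank $r$ on which Algorithm 1, with $\mu=1$, the standard start and any sufficiently small $\lambda\ge0$, does not converge and never produces $X^t\in\mathcal M$.*

*Proof.* Take disjoint index sets $G_0,G_1,G_2$ of sizes $r-2$, $\gamma-r+2$ and $\gamma-r+2$. Let the columns of $V$ be the unit vectors indexed by $G_0$ and the normalized indicator vectors of $G_1$ and $G_2$. Choose the diagonal matrix $B$ so that the rows of $VB$ have norms $7,3,2$ on these three sets.

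For $\lambda=0$, the iteration is $Y^{t+1}=VB+T_{S^t}Y^t$. Here $T_S:=Q\Pi_S+P(I-\Pi_S)$, and $\Pi_S$ is the coordinate projector. The rows in $G_0$ keep norm $7$, while the row norms on $(G_1,G_2)$ are successively
$$(3,2),\ (3,4),\ (6,2),\ (3,4),\ (6,2),\dots$$
So $S^t$ alternates between $S':=G_0\cup G_1$ and $S'':=G_0\cup G_2$, with a strict gap at each selection. Also $X^t=VB\notin\mathcal M$ for all $t$.

Checking each block of coordinates, we see that $T_{S''}T_{S'}=0$. After a small perturbation of $A$, the two-step affine map is therefore a contraction, and $\lambda>0$ only adds an error $O(\lambda)$ per step. The perturbed iterates stay uniformly close to those above, and they make the same selections. ∎

### 2.1 The algorithm for limited 2,0-norm

**Theorem 3.** *Suppose that $\sigma_\gamma>0$, $\lambda=0$, and*
$$0<\mu<\frac{2\sigma_\gamma^2}{2-\sigma_\gamma^2}.\tag{2}$$
*Then Algorithm 1 converges linearly from every starting point. In particular, $\mu=\sigma_\gamma^2$ always suffices.*

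*Conversely, for every $c>1$ there are a matrix in general position and a starting point for which the algorithm, with $\gamma=r$ and $\mu=c\sigma_\gamma^2<1$, does not converge.*

We do not need to know $\sigma_\gamma$ in order to use damping.

**Corollary 4.** *Suppose that $\sigma_\gamma>0$ and $\lambda=0$. At iteration $t$, use the step $\mu_t:=1/(1+j_t)$, where $j_t$ is the number of changes in the sequence $S^1,\dots,S^t$. Then Algorithm 1 converges from every starting point.*

Next, we present two technical results, valid for all $\lambda\ge0$. Define
$$N^t:=Y^t-E^t,\quad W^t:=P\Lambda^{t-1},\quad p^t:=PN^t,\quad q^t:=QN^t,\quad e^t:=p^t-W^t.$$
We often drop $t$ and mark the next iterate with $+$.

**Lemma 5.** *We have $\Lambda^t=(1-\mu)\Lambda^{t-1}+\mu N^t$, and*
$$PY=VB+W,\qquad W^+=W+\mu e,\qquad Y^+=Y-q+\mu e=E+p+\mu e.$$

*Proof.* The updates of $\Lambda$ and $W$ follow from $X^t-E^t=N^t-\Lambda^{t-1}$. Step 1 gives $Y^t=VB+QE^{t-1}+W^t$. Hence $PY^+-PY=\mu e$ and $QY^+=QE=QY-q$. ∎

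**Lemma 6.** *Suppose that $\sigma_\gamma>0$, and let $\delta:=1-\sigma_\gamma^2\in(0,1)$. Then*
$$\|N^+\|\le\|p+\mu e\|+\lambda\sqrt n,\qquad \|p^+\|\le\delta\|p+\mu e\|+\lambda\sqrt n.\tag{3}$$
*Under (2), let $g:=(2+\mu)/(2-\mu)$ and $\Phi:=(\delta^{-2}\|p\|^2+g\|W\|^2)^{1/2}$. There is $\vartheta=\vartheta(\delta,\mu)<1$ with*
$$\Phi^+\le\vartheta\,\Phi+\lambda\sqrt n/\delta.$$

*Proof.* For $|S|=\gamma$, we have $\|(I-\Pi_S)P\|_{\rm op}\le\sqrt\delta$. The set $S^+$ discards the least possible part of $Y^+$, and $E$ vanishes outside $S$. So Lemma 5 gives
$$\|(I-\Pi_{S^+})Y^+\|\le\|(I-\Pi_S)Y^+\|\le\sqrt\delta\,\|p+\mu e\|.$$
The matrix $N^+$ differs from $(I-\Pi_{S^+})Y^+$ by at most $\lambda$ in each row. This gives both parts of (3).

Expanding squares, we can verify that
$$\|p+\mu e\|^2+g\|W+\mu e\|^2=g^2\|p\|^2+g\|W\|^2-2\mu\Big\|W+\frac{\mu}{2-\mu}\,p\Big\|^2.$$
Condition (2) says that $g<1/\delta$. The right-hand side is then $\Phi^2$ minus a positive-definite quadratic form in $(p,W)$, so it is at most $\vartheta^2\Phi^2$ for some $\vartheta<1$. Now apply (3) and the triangle inequality. ∎

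*Proof of Theorem 3.* By Lemma 6, the sequences $p^t$, $W^t$ and $N^t$ tend to zero linearly. By Lemma 5, so do $\Lambda^t$ and $Y^{t+1}-Y^t$. Hence $X^t$, $Y^t$ and $E^t$ converge linearly to one limit. The converse is proved in Appendix A. ∎

*Proof of Corollary 4.* Suppose first that $S^t$ is eventually a fixed set $S$. Then $\mu\in(0,1]$ is eventually fixed, and $p^+=P(I-\Pi_S)P(p+\mu e)$. On an eigenspace of $P(I-\Pi_S)P$ with eigenvalue $d\in[0,\delta]$, the pair $(p,W)$ is multiplied by
$$\begin{bmatrix}(1+\mu)d&-\mu d\\ \mu&1-\mu\end{bmatrix}.$$
This matrix has determinant $d<1$ and trace in $[0,1+d)$, so its spectral radius is less than $1$. We conclude as in Theorem 3.

Otherwise $\mu_t\to0$, and $\sum_t\mu_t=\infty$ because $\mu_t\ge1/t$. By (3) and Lemma 5,
$$\|p^+\|+\|W^+\|\le\|p\|+\|W\|-(1-\delta-2\mu_t)\|p\|-(1-\delta)\mu_t\|W\|.$$
Thus $\|p^t\|$ and $\mu_t\|W^t\|$ are summable, and so are $\|N^t\|$ and $\|Y^{t+1}-Y^t\|$. Finally, $N^t\to0$ and $\sum_t\mu_t=\infty$ imply that $\Lambda^t\to0$. ∎

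### 2.2 The algorithm for the 2,1-norm under a row budget

**Theorem 7.** *Let $A$ be in general position, and let $0<\mu\le\sigma_r^2/200$. There is $\rho_0=\rho_0(A,\mu)$ such that, for every $\rho\ge\rho_0$ and every $r\le\gamma<n$, Algorithm 1 with $\lambda=1/\rho$ converges from every starting point. Its limit is a local minimizer of (1).*

A smooth block is normally used to control the multiplier by the primal variables. We obtain this control from the rank instead. Every point of $\mathcal L$ has $r$ rows bounded away from zero. The objective is smooth in those rows, and by general position they determine the multiplier.

*Proof.* **Step 1: the large rows are kept.** Every $X\in\mathcal L$ has least singular value at least $1/\|A\|_{\rm op}$. Applying $X$ to a unit vector orthogonal to its $r-1$ largest rows, we see that $X$ has $r$ rows of norm at least $3\tau$, where $\tau:=1/(3\sqrt n\,\|A\|_{\rm op})$. So every $Y$ in the convex set
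$$\mathcal T:=\{Y:\|PY-VB\|\le\tau\}$$
has $r$ rows of norm at least $2\tau$.

Condition (2) holds because $\sigma_\gamma\ge\sigma_r$. By Lemma 6, eventually $\|N^t\|,\|W^t\|\le C\lambda$, with $C$ independent of $\lambda$ and of the start. Take $\lambda$ so small that $\lambda,C\lambda\le\tau$, and consider only such iterations. Then $Y\in\mathcal T$. Every row of $Y$ of norm greater than $\tau$ belongs to $S$, and it satisfies $N_{i\cdot}=\lambda Y_{i\cdot}/\|Y_{i\cdot}\|$.

**Step 2: controlling the multiplier.** Let $\Omega$ be the diagonal matrix with entries $\min\{1,(\|Y_{i\cdot}\|/\tau-1)_+\}$. Let $\hat Y$ be $Y$ with its nonzero rows normalized. On $\mathcal T$ we have $V^\top\Omega V\succeq\sigma_r^2I$, so we may define
$$R:=V(V^\top\Omega V)^{-1}V^\top\Omega,\qquad F(Y):=R\hat Y.$$
Then $RP=P$ and $\|R\|_{\rm op}\le1/\sigma_r$. Both $\Omega$ and $\Omega\hat Y$ are bounded Lipschitz functions of $Y$. Hence $F$ has a Lipschitz constant $L=L(A)$ on $\mathcal T$. We further require that $\lambda L\le\mu/2$.

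Step 1 gives $RN=\lambda F(Y)$, that is, $p-\lambda F(Y)=-Rq$. With $z:=W-\lambda F(Y)$, we obtain
$$e=-Rq-z,\qquad \|e\|\le\|q\|/\sigma_r+\|z\|,\qquad\|Y^+-Y\|\le2\|q\|/\sigma_r+\|z\|.\tag{4}$$
Moreover, $z^+=(1-\mu)z-\mu Rq-\lambda(F(Y^+)-F(Y))$. It follows that $\|z^+\|\le(1-\mu/2)\|z\|+2\mu\|q\|/\sigma_r$. By convexity of the square,
$$\|z^+\|^2\le(1-\mu/2)\|z\|^2+8\mu\|q\|^2/\sigma_r^2.\tag{5}$$

**Step 3: descent.** For $|S|=\gamma$, let
$$\Psi_S(Y):=\min_{E=\Pi_SE}\Big\{\lambda\|E\|_{2,1}+\tfrac12\|Y-E\|^2\Big\}-\tfrac12\|PY-VB\|^2,$$
and let $\Psi:=\min_S\Psi_S$. Each $\Psi_S$ is $C^1$ and semialgebraic. Keeping row $i$ lowers the inner minimum by $\frac12(\|Y_{i\cdot}\|-\lambda)_+^2$. So $S^t$ and $E^t$ attain both minima at $Y^t$, and the gradient of $\Psi_{S^t}$ there is $N-W=q+e$.

Using $E$ as a candidate at $Y^+$, we get
$$\Psi(Y^+)-\Psi(Y)\le\tfrac12\big(\|p+\mu e\|^2-\|N\|^2-\|W+\mu e\|^2+\|W\|^2\big)=-\tfrac12\|q\|^2+\mu\|e\|^2.$$
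Put $h_t:=\Psi(Y^t)+6\|z^t\|^2$ and $\eta_t^2:=\|q^t\|^2+\|z^t\|^2$. By (4) and (5),
$$h_t-h_{t+1}\ge\Big(\frac12-\frac{50\mu}{\sigma_r^2}\Big)\|q^t\|^2+\mu\|z^t\|^2\ge\mu\eta_t^2.\tag{6}$$
Also $h_t\ge\lambda\|E^t\|_{2,1}-\tau^2/2$. So the iterates are bounded, $h_t$ decreases to a limit $h_*$, and $\eta_t\to0$.

**Step 4: finite length.** We use the Łojasiewicz inequality [10]. For a $C^1$ semialgebraic $f$, a bounded set and a value $h_*$, there are $C$ and $\beta\in[1/2,1)$ such that $|f-h_*|^\beta\le C\|\nabla f\|$ at all points of the set where $|f-h_*|$ is small enough.

Apply this to the finitely many $\Psi_S$. With (4), it gives $(h_t-h_*)^\beta\le C'\eta_t$ for large $t$. By (6) and concavity,
$$(h_t-h_*)^{1-\beta}-(h_{t+1}-h_*)^{1-\beta}\ge(1-\beta)\mu\,\eta_t/C'.$$
Hence $\sum_t\eta_t<\infty$, and $Y^t$ converges by (4). Because $q,e\to0$, Lemma 5 shows that $W^t$, $N^t$ and $\Lambda^t$ have a common limit $N^*=PN^*$. Then $X^t$ and $E^t$ have a common limit $X^*$.

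**Step 5: the limit.** Let $S$ occur infinitely often. For $i\in S$, the row $N^*_{i\cdot}/\lambda$ is a subgradient of the Euclidean norm at $X^*_{i\cdot}$. As $N^*$ is normal to $\mathcal L$, the point $X^*$ minimizes the 2,1-norm among the points of $\mathcal L$ supported on $S$.

If $X^*$ has $\gamma$ nonzero rows, then all nearby feasible points are supported on $S$, and we are done. Otherwise some kept row of $\lim Y^t$ has norm at most $\lambda$, and therefore so do all discarded rows. Then $N^*/\lambda\in\partial\|X^*\|_{2,1}$, and $X^*$ minimizes the 2,1-norm over all of $\mathcal L$. ∎

## 3. Attaining the optimal trade-off without damping

Fix $0<\alpha<\kappa<1$ and $K\ge1$. We let $n\to\infty$ with $r/n\to\alpha$ and $\gamma/n\to\kappa$. We take $A=UDV^\top$, where $V$ is uniformly distributed among the $n\times r$ matrices with orthonormal columns. The factors $U$ and $D$ are arbitrary, subject to
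$$\|A^\dagger\|_{\rm op}\le K\|A^\dagger\|/\sqrt r.\tag{7}$$
Condition (7) holds if $D$ has condition number at most $K$. By conditioning, the model includes $A=LG$, where $G$ is an $r\times n$ standard Gaussian matrix and $L\in\mathbb R^{m\times r}$ has bounded condition number. "With high probability" means with probability tending to $1$.

**Theorem 8.** *In this model, suppose that $\alpha<1/2$, and that $\kappa\ge5\alpha/3$ or $\alpha\le1/100$. Run ADMM$_{2,0}$ with $\mu=1$ from the standard start. With high probability, $S^t$ equals $S:=S^1$ for all $t$, and the algorithm converges. The rows $S$ of the limiting inverse $X^*U^\top$ form $A[\cdot,S]^\dagger$, and*
$$\|Y^t-X^*\|\le\vartheta^t\|X^*\|\quad\text{for all }t,$$
*where $\vartheta<1$ depends only on $\alpha$ and $\kappa$.*

**Theorem 9.** *In this model, for all $0<\alpha<\kappa<1$, the least 2,1-norm of a generalized inverse with at most $\gamma$ nonzero rows is, with high probability,*
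$$(1+o(1))\sqrt{\frac{\kappa(1-\alpha)}{\kappa-\alpha}}\ \min\{\|H\|_{2,1}:AHA=A\}.$$
*Under the hypotheses of Theorem 8, the limit of ADMM$_{2,0}$ attains this value up to a factor $1+o(1)$.*

**Remark 10.** The constant $1/2$ in Theorem 8 cannot be increased. For $\alpha>1/2$, formula (11) below and Lemma 13 show that $S^2\ne S^1$ with high probability. This does not rule out convergence in that range.

**Remark 11.** The proof of Theorem 9 shows that the pseudoinverse of *any* $\gamma$ columns is asymptotically optimal. So the good norm comes from the standard start, which leads the algorithm to the pseudoinverse on its support. This agrees with the explanation suggested in [16]. The ratio $(1-\alpha)/(\kappa-\alpha)$ is the limit of the factor $(n-r+1)/(\gamma-r+1)$ known from subset selection [2].

### 3.1 Random-matrix estimates

We scale $A$ so that $\|B\|^2=r$, and then $\|B\|_{\rm op}\le K$. Write $\bar\kappa:=1-\kappa$, and let
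$$\theta_\pm:=\arcsin\sqrt\kappa\pm\arcsin\sqrt\alpha,\qquad s_\pm:=\sin^2\theta_\pm.$$
We use three known facts.

**(a)** For a fixed $\gamma$-set $S$, the mean eigenvalue distribution of $M_S$ tends to Wachter's law $\nu$ (see [18, 5]). This law has density
$$\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\alpha\,s(1-s)}\quad\text{on }[s_-,s_+],$$
and an atom of mass $(\alpha+\kappa-1)_+/\alpha$ at $1$. Direct integration gives
$$\begin{aligned}&\textstyle\int s^{-1}d\nu=\frac{1-\alpha}{\kappa-\alpha},\qquad \int s\,d\nu=\kappa,\qquad \int s^2d\nu=\kappa^2+\alpha\kappa\bar\kappa,\\ &\textstyle\int s^3d\nu=\kappa^3+3\alpha\kappa^2\bar\kappa+\alpha^2\kappa\bar\kappa(1-2\kappa).\end{aligned}\tag{8}$$

**(b)** On $SO(k)$, a function that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cku^2}$, for an absolute $c>0$ (see [13, Chapter 5]).

**(c)** A $\gamma\times r$ standard Gaussian matrix has least singular value at most $u$ with probability at most $(eu\sqrt\gamma/(\gamma-r+1))^{\gamma-r+1}$ (see [7, Proposition A.3]).

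We need the following consequence of (b). Let $O$ be uniform on $O(k)$, let $\|Z\|_{\rm op}=O(1)$, and fix $O(k)$ positions in a $k\times k$ matrix.

**(d)** For every $C_1$ there is $C_2$ such that, except with probability $e^{-C_1k}$, the entries of $OZO^\top-(\operatorname{tr}Z/k)I$ in these positions have Euclidean norm at most $C_2$.

Indeed, each entry has second moment $O(1/k)$, and the norm is an $O(1)$-Lipschitz function of $O$. We apply (b) on each component of $O(k)$.

**Lemma 12.** *There is $\sigma=\sigma(\alpha,\kappa)>0$ such that $\sigma_\gamma\ge\sigma$ with high probability. If $f$ is a polynomial, or $f(s)=1/s$, then*
$$\max_{|S|=\gamma}\Big|\tfrac1r\operatorname{tr}(B^\top f(M_S)B)-\textstyle\int f\,d\nu\Big|\to0\quad\text{in probability}.$$
*The same holds with $I$ in place of $B$.*

*Proof.* The first assertion is the erasure robustness of Gaussian frames [19]. To see it, write $V=G(G^\top G)^{-1/2}$ with $G$ Gaussian. With high probability $\|G\|_{\rm op}\le3\sqrt n$. Apply (c), with $u$ a small multiple of $\sqrt n$, to all of the at most $2^n$ sets.

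For a fixed $S$ and a polynomial $f$, rotation invariance makes $\mathbb E f(M_S)$ a multiple of $I$. So by (a), the normalized trace has mean tending to $\int f\,d\nu$. It is $O(n^{-1/2})$-Lipschitz in $V$. By (b), a fixed deviation has probability $e^{-\Omega(n^2)}$, which allows a union bound over $S$. For $1/s$, use uniform polynomial approximation on $[\min\{\sigma^2,s_-\},1]$. ∎

We must also control every single row, although $S^1$ depends on all of $V$. The key observation is that rotating a small block of rows leaves the ranking of all other rows unchanged.

**Lemma 13.** *Let $S$ index the $\gamma$ largest rows of $VB$, and let $f$ be a polynomial. In probability, uniformly in $i$,*
$$\|v_i^\top f(M_S)B\|^2\longrightarrow\begin{cases}(\alpha/\kappa)\int s f^2\,d\nu,&i\in S,\\ (\alpha/\bar\kappa)\int(1-s)f^2\,d\nu,&i\notin S.\end{cases}$$

*Proof.* The row norms of $VB$ are almost surely distinct. Partition the indices into blocks of size between $\sqrt n/2$ and $\sqrt n$. For a block $J$, let $S_J$ index the $\gamma$ largest rows outside $J$. Let $T_J$ index the $|J|$ smallest of these, and put $\tilde M:=M_{S_J}$. Then
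$$S_J\setminus T_J\subseteq S\subseteq S_J\cup J.\tag{9}$$
Let $Z$ be one of
$$\tilde M^l,\qquad\tilde M^lM_{T_J}\tilde M^l,\qquad\tilde M^lBB^\top\tilde M^{l'}\qquad(0\le l,l'\le\deg f).$$
Define
$$\zeta:=\frac{\operatorname{tr}(Z(I-\tilde M))}{n-\gamma},\qquad\Gamma:=V[J,\cdot]\,Z\,V[J,\cdot]^\top-\zeta I.$$

First replace $S_J$ and $T_J$ by fixed sets, and condition on the rows in the former. The other $n-\gamma$ rows of $V$ form a matrix with Gram matrix $I-\tilde M$, whose law is invariant under left rotations. So (d) applies to $\Gamma$. A union bound over the at most $n4^n$ choices shows that, with high probability, $\|\Gamma\|=O(1)$ for the actual sets and for all blocks.

Next condition on the rows outside $J$. This fixes $S_J$, $T_J$, $Z$ and $\zeta$, and the law of $\Gamma$ is invariant under orthogonal conjugation. For a uniform unit vector $o$, we have $\mathbb E\|\Gamma o\|^6\le15\|\Gamma\|^6/|J|^3$. This is $O(n^{-3/2})$ when $\|\Gamma\|=O(1)$. By Markov's inequality and a union bound over the $n$ rows, all columns of all the matrices $\Gamma$ have norm $o(1)$.

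Consequently, uniformly over $J$ and $i\in J$:

- $v_i^\top\tilde M^lv_i$ and $v_i^\top\tilde M^lBB^\top\tilde M^{l'}v_i$ tend to deterministic constants, by Lemma 12.
- $\sum_{j\in(J\cup T_J)\setminus\{i\}}(v_j^\top\tilde M^lv_i)^2\to0$. For the terms in $T_J$, we use the second choice of $Z$, for which $\zeta\le|J|/(n-\gamma)$.

By (9),
$$M_S=\tilde M+\mathbf 1_{i\in S}\,v_iv_i^\top+\sum_{j\in(J\cup T_J)\setminus\{i\}}\varepsilon_jv_jv_j^\top,\qquad\varepsilon_j\in\{0,\pm1\}.$$
Because $\|V\|_{\rm op}=1$, the last sum maps each $\tilde M^lv_i$ to a vector of norm $o(1)$. Induction on the degree now gives $f(M_S)v_i=\tilde f(\tilde M)v_i+o(1)$. Here $\tilde f$ is a deterministic polynomial that depends on $i$ only through whether $i\in S$.

Hence $\|v_i^\top f(M_S)B\|^2$ has one uniform limit on $S$ and another on its complement. To identify them, note that the sums over these two sets are
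$$\operatorname{tr}(B^\top M_Sf(M_S)^2B)\quad\text{and}\quad\operatorname{tr}(B^\top(I-M_S)f(M_S)^2B),$$
and apply Lemma 12. ∎

### 3.2 Comparing kept and discarded rows

Write $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and define the polynomials
$$u_t(s):=\frac{\cos^{t-1}\theta\,\sin t\theta}{\sin\theta},\qquad x_t(s):=\frac{1-\cos^t\theta\,\cos t\theta}{\sin^2\theta}.$$
They satisfy
$$u_0=0,\quad u_1=x_1=1,\quad u_{t+1}=(1-s)(2u_t-u_{t-1}),\quad x_{t+1}=x_t+u_{t+1}.\tag{10}$$
They describe the known spiral motion of Douglas–Rachford iterates for two subspaces [3]. We have $|u_t|\le t$, and $x_t\ge1$ for $t\ge2$. In view of Lemma 13, kept rows dominate discarded rows when
$$\Delta_t:=\int\big(\bar\kappa\,s\,x_t^2-\kappa(1-s)u_t^2\big)\,d\nu$$
is positive.

**Lemma 14.** *Under the hypotheses of Theorem 8, $\Delta_t>0$ for all $t\ge2$.*

*Proof.* For $t=2$, the integrand is $4s^3-12s^2+(9+3\kappa)s-4\kappa$. By (8),
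$$\Delta_2=\kappa\bar\kappa\,(1-2\alpha)\,(5-4\kappa-2\alpha+4\alpha\kappa).\tag{11}$$
The last factor is positive for all $0<\alpha<\kappa<1$. So $\Delta_2$ has the sign of $1-2\alpha$.

Now let $t\ge3$, and put $R:=\cos^t\theta\cos t\theta$. The integrand is $g_t/s$, where
$$g_t=\bar\kappa(1-R)^2-\kappa\big((1-s)^t-R^2\big)=(R-\bar\kappa)^2+\kappa\big(\bar\kappa-(1-s)^t\big).\tag{12}$$

*Case 1: $\kappa\ge5\alpha/3$.* Dropping the square in (12) and using (8), we get
$$\Delta_t\ge\kappa\int\frac{\bar\kappa-(1-s)^3}{s}\,d\nu=\frac{\kappa\bar\kappa}{\kappa-\alpha}\Big((\kappa-\alpha)(2-\kappa+\alpha\kappa)-\alpha\Big).$$
The product $(\kappa-\alpha)(2-\kappa+\alpha\kappa)$ increases with $\kappa$. At $\kappa=5\alpha/3$, it is at least $\frac{2\alpha}3(2-\frac5{12})>\alpha$.

*Case 2: $\kappa<5\alpha/3$ and $\alpha\le1/100$.* Here $\kappa<1/60$, $\theta_+<0.231$ and $\theta_-<\theta_+/7$, and $\nu$ has no atom.

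Suppose first that $t\le4/\theta_+$, and let $\theta\le\theta_+$. If $t\theta\le\pi/2$, then
$$x_t\ge(1-\cos t\theta)/\theta^2\ge4t^2/\pi^2>t.$$
Otherwise $R\le0$, and $x_t\ge\theta_+^{-2}>t$. Both $s\,d\nu/\kappa$ and $(1-s)\,d\nu/\bar\kappa$ are probability measures, and $|u_t|\le t$. So $\Delta_t>0$.

Now suppose that $t>4/\theta_+$. In the variable $\theta\in[\theta_-,\theta_+]$, the density of $\nu$ is proportional to
$$w(\theta):=\frac{\sqrt{(1-s/s_+)(1-s_-/s)}}{\cos\theta}\le1.03.$$
Let $\theta_0:=\max\{\pi/(2t),2\theta_-\}$, so that $2\theta_0\le0.79\,\theta_+$. On $[\theta_0,2\theta_0]$ we have $s/s_+\le0.64$ and $s_-/s\le0.26$, and hence $w\ge1/2$.

For $\phi\ge\pi/2$, the cosine is nonpositive on at least a fifth of $[\phi,2\phi]$. For $\phi\le5\pi/4$, this follows by intersecting with $[\pi/2,3\pi/2]$. For larger $\phi$, it holds for every interval of length $\phi$. Thus $R\le0$, and so $g_t\ge1-2\kappa\ge0.96$, on at least a fifth of $[\theta_0,2\theta_0]$. The positive part of $\int(g_t/s)\,w\,d\theta$ is therefore at least
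$$\frac{\theta_0}5\cdot\frac{0.96}{4\theta_0^2}\cdot\frac12=\frac{0.024}{\theta_0}.$$

On the other hand, $g_t/s\ge-\kappa t^2$ because $|u_t|\le t$, and $g_t\ge-\kappa^2$ by (12). Also $1/s\le1.02/\theta^2$. So the negative part is at most
$$1.06\int_{\theta_-}^\infty\min\Big\{\kappa t^2,\frac{\kappa^2}{\theta^2}\Big\}d\theta\le1.06\min\Big\{2\kappa^{3/2}t,\frac{\kappa^2}{\theta_-}\Big\}\le\frac{1.06\,\pi\kappa^{3/2}}{\theta_0}<\frac{0.008}{\theta_0}.$$
Hence $\Delta_t>0$. ∎

### 3.3 Convergence and optimality

We can now prove the two theorems.

*Proof of Theorem 8.* We have $Y^1=VB$, so $S=S^1$ is the set in Lemma 13. Let $\hat Y^t$ be the iterates obtained by always keeping $S$. For $\mu=1$, Lemma 5 reads $Y^{t+1}=E^t+2p^t-p^{t-1}$, with $p^0:=0$. Induction with (10) gives
$$\hat Y^t_{i\cdot}=\begin{cases}v_i^\top x_t(M_S)B,&i\in S,\\ v_i^\top u_t(M_S)B,&i\notin S.\end{cases}$$
Let $X^*$ have rows $v_i^\top M_S^{-1}B$ on $S$ and zero rows elsewhere. The rows $S$ of $X^*U^\top$ form $A[\cdot,S]^\dagger$. The formulas for $x_t$ and $u_t$ give
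$$(\hat Y^t-X^*)^\top(\hat Y^t-X^*)=B^\top(I-M_S)^tM_S^{-1}B.$$
Let $\vartheta:=\sqrt{1-\sigma^2}$, with $\sigma$ from Lemma 12. With high probability, for all $t$,
$$\|\hat Y^t-X^*\|\le\vartheta^t\|X^*\|,\qquad\|\hat Y^t-X^*\|_{\rm op}\le K\vartheta^t/\sigma.$$

Fix $T\ge2$ with $K\vartheta^T/\sigma\le\sqrt\alpha/4$. This $T$ does not depend on $n$. By Lemmas 13 and 14, with high probability every row of $\hat Y^t$ in $S$ is larger than every row outside $S$, for $2\le t\le T$.

Because $x_T\ge1$, Lemma 13 also shows that the rows of $\hat Y^T$ in $S$ have norm at least $\sqrt\alpha-o(1)$. For all $t\ge T$, the rows in $S$ then have norm at least $\sqrt\alpha/2-o(1)$, while the others have norm at most $\sqrt\alpha/4$.

So the algorithm keeps $S$ at every step, and $Y^t=\hat Y^t\to X^*$. Finally, $\Lambda^t=N^t\to0$. ∎

*Proof of Theorem 9.* For any $\gamma$-set $S$, let $Z:=V[S,\cdot]M_S^{-1}B$ and $\xi^2:=\|Z\|^2/\gamma$. By Lemma 12, uniformly in $S$,
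$$\|Z\|_{\rm op}\le K/\sigma,\qquad\xi^2\to\frac{\alpha(1-\alpha)}{\kappa(\kappa-\alpha)}.$$
By the Cauchy–Schwarz inequality, $\|Z\|_{2,1}\le\gamma\xi$. This applies in particular to the limit in Theorem 8.

For the lower bound, fix $\varepsilon>0$. Given $M_S$, the law of $ZZ^\top$ is invariant under orthogonal conjugation. Apply (d) to its diagonal, and take a union bound. With high probability, for every $S$, only $O(\varepsilon^{-2})$ rows of $Z$ have norm above $(1+\varepsilon)\xi$. Let $\Pi$ project onto the orthogonal complement of these rows in $\mathbb R^r$. Then all rows of $Z\Pi$ have norm at most $(1+\varepsilon)\xi$.

Let $H$ be any generalized inverse supported on $S$. By P1, $X:=HU$ lies in $\mathcal L$, and $\|X\|_{2,1}\le\|H\|_{2,1}$. Therefore
$$(1+\varepsilon)\,\xi\,\|H\|_{2,1}\ge\langle X[S,\cdot],Z\Pi\rangle=\operatorname{tr}(B^\top M_S^{-1}B\,\Pi)\ge\gamma\xi^2-O(\varepsilon^{-2}).$$
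So the optimum under the budget is
$$(1+o(1))\,\gamma\xi=(1+o(1))\sqrt{nr}\,\sqrt{\frac{\kappa(1-\alpha)}{\kappa-\alpha}}.$$
The same argument with $S=\{1,\dots,n\}$ and $Z=VB$ shows that the unrestricted optimum is $(1+o(1))\sqrt{nr}$. ∎

## 4. Conclusions

The nonconvex iterations of [16] do not converge for every matrix, or even for almost every matrix. For matrices in general position, a smaller multiplier step is enough to repair both, with a large penalty for the second. For ADMM$_{2,0}$, the rule of Corollary 4 needs no tuning. It agrees with the published algorithm as long as the kept set does not change, so it also inherits Theorems 8 and 9.

Our results have limits.

- The admissible constant steps in §2 can be very small, and that section gives no approximation ratio for (1).
- Theorem 8 concerns a regime in which the first kept set is final. It does not cover the test instances of [16], which have $n=2r$ and come from a different generator.
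- Budgets $\alpha<\kappa<5\alpha/3$ with $1/100<\alp<1/2$ remain open. By our proof, it would suffice to show that $\Delta_t>0$ there for all $t\ge3$.
- We have no positive result for undamped ADMM$_{2,1/0}$, and we have not tested the damped algorithms numerically.

## Appendix A. Sharpness of the step bound

We prove the converse in Theorem 3 by constructing a periodic orbit. We may use any invertible $B$, because orthogonal changes of coordinates make it positive diagonal without affecting row norms.

Given $c>1$, choose an integer $r$ with $c>r/(r-1)$, and let $\gamma:=r$ and $n:=r+1$. For small $\varepsilon>0$, put
$$\omega:=(\varepsilon,\dots,\varepsilon,\sqrt{1-r\varepsilon^2})^\top,\qquad Q:=\omega\omega^\top,\qquad\mu:=c\varepsilon^2.$$
Deleting index $i$ gives $\lambda_{\min}(M_S)=\omega_i^2$, so $\sigma_r^2=\varepsilon^2$.

Let $y_1,\dots,y_r\in\mathbb R^r$ be unit vectors with pairwise inner products $-1/(r-1)$. They sum to zero and span a hyperplane. Let $y_0$ be its unit normal. Read $t$ modulo $r$, and set $N^t:=\mathbf e_ty_t^\top$, where $\mathbf e_t$ is a standard unit vector. Define
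$$W^t:=\mu\sum_{j\ge1}(1-\mu)^{j-1}PN^{t-j},\qquad Y^{t+1}:=Y^t-QN^t+W^{t+1}-W^t.$$
Both sequences have period $r$, because $\sum_{t=1}^rQN^t=0$. Choose $Y^1$ so that row $t$ of $Y^t$ is $y_t^\top$ for $t=1,\dots,r$, and so that the last row of $Y^1$ is $2y_0^\top$. The matrix $PY^t-W^t$ does not depend on $t$, and we take it as $VB$.

As $\varepsilon\to0$, we have $W^t\to\frac1r\sum_{j=1}^r\mathbf e_jy_j^\top$. In the limit, $VB$ therefore maps the hyperplane onto the zero-sum vectors supported on the first $r$ coordinates. Also,
$$VBy_0/\varepsilon=2P\mathbf e_n/\varepsilon\to-2(1,\dots,1,0)^\top.$$
So $B$ is invertible for small $\varepsilon$.

At step $t$, half the squared norm of row $j\le r$ changes by
$$\varepsilon^2\big(c(1-1/r)-1+o(1)\big)>0\quad\text{if }j=t,\qquad\varepsilon^2\Big(\frac1{r-1}-\frac cr+o(1)\Big)<0\quad\text{if }j\ne t.$$
Thus row $j$ has norm $1$ at time $j$, and larger norm at all other times in the period. The last row has norm $2+O(\varepsilon)$.

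Thresholding $Y^t$ therefore discards exactly row $t$, and the residual is $N^t$. By Lemma 5, Algorithm 1 follows this nonconstant periodic orbit from the start $E^0:=Y^1$, $\Lambda^0:=W^1$. ∎
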